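# A Short Proof of the Stability-Based PAC-Bayes Bounds for Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A structured predictor can generalize from one large example if its loss is stable and the variables within the example are weakly dependent. London, Huang and Getoor (2016) made this precise in two PAC-Bayes theorems. Their proofs use an imported coupling theorem for random sequences and union bounds over infinite parameter grids. We give one short, self-contained proof of both theorems that needs neither device. An explicit formula splits a locally stable function into bounded functions of suffixes, which replaces the coupling. Normalizing each hypothesis by its own stability constant, and then squaring, replaces the grids. The assumptions are unchanged. The resulting bound is two-sided, holds for all stability parameters at once, and has a complexity term smaller by a factor of at least $\sqrt3$.

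**Keywords:** structured prediction, PAC-Bayes, local stability, concentration of measure

## 1. Introduction

An annotated image or social network is a single training example, yet it may carry millions of labels. One would like a risk bound to improve with the size $n$ of each example, as well as with the number $m$ of examples. London et al. (2016) proved such a bound, with a complexity term of order $1/\sqrt{mn}$ under weak dependence. It permits joint inference over all variables, a set of inputs on which stability fails, and a posterior that gives some mass to unstable hypotheses. Their Theorem 1 fixes the stability parameter in advance, and their Theorem 2 lets it depend on the posterior at some extra cost.

Two difficulties account for most of their proof. First, revealing one variable changes the distribution of all the others, and one must bound the effect on the expected loss. They do this with a coupling that controls the disagreement at every coordinate simultaneously, whose existence they quote. Second, the bound must hold for all posteriors, although the best exponential parameter depends on the posterior. They discretize this parameter, take a union bound and estimate the rounding error. For Theorem 2 they repeat the argument on a two-dimensional grid.

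We resolve the first difficulty with a telescoping sum, and the second with a single application of Markov's inequality.

### 1.1 Related Work

The concentration inequality behind these bounds has been approached in two ways. Samson (2000) and Chazottes et al. (2007) work with couplings. London et al. (2016) take this route, using a construction of Fiebig (1993) that is related to the maximal coupling of Goldstein (1979). Kontorovich and Ramanan (2008) instead bound the value of a linear program. Kontorovich (2006, 2013) developed this into a bound on transportation distance. His 2006 proof treats finite alphabets and consists of two inductions, involving a recursively defined functional and an enlarged class of test functions. It is the closest precedent for our Lemma 1, whose inequality is known from either route. Kontorovich and Raginsky (2017) express the martingale step through Wasserstein matrices. To reach mixing coefficients from there, one still needs an estimate of the kind in Lemma 1. Boll and Schnörr (2023) apply that framework to structured prediction, and they retain the grid and the union bound.

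Our formula modifies the Lipschitz extension of McShane (1934), which Combes (2015) used to handle bad inputs for independent variables. Comparing a function with its infimum over a coordinate is also familiar from the entropy method (Boucheron et al., 2013).

The PAC-Bayesian devices we use are known. Exponentiating a squared deviation goes back to McAllester (1999). Hellström and Durisi (2020) do so for sub-Gaussian losses, in order to avoid a union bound, using a standard estimate (Wainwright, 2019, Theorem 2.6) that we rederive in Equation 8. Hypothesis-dependent scales appear in Kuzborskij and Szepesvári (2019) and Haddouche et al. (2021).

### 1.2 Our Contributions

Our main contribution is the proof of Lemma 1, which we have not found in the literature. It consists of one formula, with no coupling, duality or induction. It applies directly to continuous observations and to functions that are stable only on a subset. Our second contribution is to observe that, after normalization, fixed and posterior-dependent stability are covered by the same event. The second theorem of London et al. then needs no separate proof, and its extra factor of 2 and its $\ln\beta$ term disappear.

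We keep the classical martingale method (McDiarmid, 1989). No concentration or PAC-Bayes result is assumed: Hoeffding's lemma and the change of measure inequality are both proved below.

### 1.3 Organization

Section 2 fixes notation. Section 3 defines stability and decomposes stable functions. Section 4 deduces a moment-generating function inequality. Section 5 states and proves the main theorem, and Section 6 discusses it. Appendix A covers Hoeffding's lemma and measurability.

## 2. Preliminaries

The setting and Definitions 1–4 are those of London et al. (2016).

### 2.1 Notational Conventions

Let $\mathcal Z\triangleq\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^k$ is a Borel set of observations and $\mathcal Y$ is a finite set of labels. An example is a random vector $\mathbf Z=(Z_1,\dots,Z_n)$ with law $\mathbb D$ on $\mathcal Z^n$. We write $\mathbf z_{i:j}\triangleq(z_i,\dots,z_j)$, which is empty if $i>j$, and $\mu_{i:j}$ for the corresponding marginal of a measure $\mu$. The Hamming distance $D_{\mathrm H}$ counts the coordinates at which two vectors differ.

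The total variation distance between probability measures is $\|\mu-\mu'\|_{\mathrm{TV}}\triangleq\sup_A|\mu(A)-\mu'(A)|$. For measurable $g$ with values in $[0,\beta]$,

$$
\big|\mathbb E_\mu[g]-\mathbb E_{\mu'}[g]\big|=\left|\int_0^\beta\big(\mu\{g>t\}-\mu'\{g>t\}\big)\,dt\right|\le\beta\,\|\mu-\mu'\|_{\mathrm{TV}}. \tag{1}
$$

Throughout, $\mathcal B_{\mathcal Z}\subseteq\mathcal Z^n$ is a Borel set of "bad" inputs, $\nu\triangleq\mathbb D(\mathcal B_{\mathcal Z})$, and $\mathcal G\triangleq\mathcal Z^n\setminus\mathcal B_{\mathcal Z}$ is the "good" set. We assume $\nu<1$, since otherwise the results are vacuous, and write $\mathbb D_{\mathcal G}$ for $\mathbb D$ conditioned on $\mathcal G$.

### 2.2 Learning and Generalization

Let $\mathcal H$ be a measurable space of hypotheses and $L:\mathcal H\times\mathcal Z^n\to\mathbb R_+$ a measurable loss. Given a training set $\hat{\mathbf Z}=(\mathbf Z^{(l)})_{l=1}^m\sim\mathbb D^m$, the risk and the empirical risk are

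$$
\overline L(h)\triangleq\mathbb E_{\mathbb D}[L(h,\mathbf Z)],\qquad \hat L(h,\hat{\mathbf Z})\triangleq\frac1m\sum_{l=1}^mL(h,\mathbf Z^{(l)}).
$$

A *prior* $\mathbb P$ is a distribution on $\mathcal H$ chosen before seeing the data, while a *posterior* $\mathbb Q$ may depend on the data. Averaging the two risks over $h\sim\mathbb Q$ gives $\overline L(\mathbb Q)$ and $\hat L(\mathbb Q,\hat{\mathbf Z})$. The divergence $D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)$ equals $\mathbb E_{\mathbb Q}[\ln(d\mathbb Q/d\mathbb P)]$ if the density exists, and is infinite otherwise. A bound containing an infinite divergence is read as trivial.

## 3. Stability

We first recall the stability conditions, and then derive the consequence of them that drives the proof.

### 3.1 Local Stability

**Definition 1.** A function $\varphi:\mathcal Z^n\to\mathbb R$ is $(\beta,\mathcal B_{\mathcal Z})$-*locally stable* if

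$$
|\varphi(\mathbf z)-\varphi(\mathbf z')|\le\beta\,D_{\mathrm H}(\mathbf z,\mathbf z') \tag{2}
$$

whenever $\mathbf z,\mathbf z'\in\mathcal G$. A posterior is $(\beta,\mathcal B_{\mathcal Z},\eta)$-*locally stable* if it gives mass at most $\eta$ to the set of $h$ for which $L(h,\cdot)$ is not $(\beta,\mathcal B_{\mathcal Z})$-locally stable.

As the definition presupposes, these sets of hypotheses are taken to be measurable.

**Definition 2.** The class $L\circ\mathcal H$ is $\alpha$-*uniformly range-bounded* if $|L(h,\mathbf z)-L(h,\mathbf z')|\le\alpha$ for all $h\in\mathcal H$ and $\mathbf z,\mathbf z'\in\mathcal Z^n$.

### 3.2 Decomposing a Stable Function

Up to a constant, a stable function of $N$ variables is a sum of $N$ functions with values in $[0,\beta]$, where the $j$th depends only on coordinates $j,\dots,N$. This observation proves the following lemma.

**Lemma 1.** *Let $S\subseteq\mathcal Z^N$ be a Borel set, and let $\varphi:S\to\mathbb R$ be a Borel function that satisfies Equation 2 on $S$. For any probability measures $\mu,\mu'$ on $S$,*

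$$
\big|\mathbb E_\mu[\varphi]-\mathbb E_{\mu'}[\varphi]\big|\le\beta\sum_{j=1}^N\big\|\mu_{j:N}-\mu'_{j:N}\big\|_{\mathrm{TV}}.
$$

**Proof** For $j=1,\dots,N+1$, define

$$
\varphi_j(\mathbf z)\triangleq\inf_{\mathbf u\in S}\big\{\varphi(\mathbf u)+\beta\,D_{\mathrm H}(\mathbf z_{j:N},\mathbf u_{j:N})\big\}. \tag{3}
$$

These functions are finite, because $\varphi$ is bounded on $S$, and they may be assumed Borel (Appendix A.2). For $\mathbf z\in S$, Equation 2 shows that the infimum defining $\varphi_1(\mathbf z)$ is attained at $\mathbf u=\mathbf z$. Thus $\varphi_1=\varphi$ on $S$, while $\varphi_{N+1}$ is constant. Hence, on $S$,

$$
\varphi=\text{constant}+\sum_{j=1}^N(\varphi_j-\varphi_{j+1}).
$$

The $j$th summand depends only on $\mathbf z_{j:N}$. It lies in $[0,\beta]$, because the two expressions being minimized differ by $\beta\,\mathbb 1\{z_j\ne u_j\}$. Apply Equation 1 to each summand. ∎

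## 4. Statistical Tools

The mixing coefficients defined next bound exactly the suffix distances in Lemma 1. The lemma therefore feeds directly into the martingale method.

### 4.1 Quantifying Dependence

**Definition 3.** A *filtration* is a sequence $\boldsymbol\pi=(\pi_i)_{i=1}^n$ of permutations of $\{1,\dots,n\}$ such that $\pi_i(1:i)=\pi_{i+1}(1:i)$ for every $i<n$.

Thus the variables are revealed one at a time, and those still hidden may be reordered at each step.

**Definition 4.** Fix a filtration $\boldsymbol\pi$ and regular conditional distributions of $\mathbb D_{\mathcal G}$ given each prefix $\mathbf Z_{\pi_i(1:i)}$. The *dependency matrix* $\boldsymbol\Gamma=(\gamma_{ij})$ is upper triangular, with $\gamma_{ii}\triangleq1$ and, for $i<j$,

$$
\gamma_{ij}\triangleq\sup_{\mathbf z,z,z'}\Big\|\mathbb D_{\mathcal G}\big(\mathbf Z_{\pi_i(j:n)}\mid\mathbf Z_{\pi_i(1:i)}=(\mathbf z,z)\big)-\mathbb D_{\mathcal G}\big(\mathbf Z_{\pi_i(j:n)}\mid\mathbf Z_{\pi_i(1:i)}=(\mathbf z,z')\big)\Big\|_{\mathrm{TV}}.
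$$

The supremum runs over $\mathbf z\in\mathcal Z^{i-1}$ and $z,z'\in\mathcal Z$ such that both prefixes extend to good inputs.

London et al. denote this matrix by $\boldsymbol\Gamma^{\boldsymbol\pi}_{\overline{\mathcal B}}$. Its norm is $\|\boldsymbol\Gamma\|_\infty\triangleq\max_i\sum_j\gamma_{ij}$, which lies between $1$ and $n$.

### 4.2 A Moment-Generating Function Inequality

The next statement is Proposition 1 of London et al. (2016). We prove it from Lemma 1.

**Proposition 1.** *If $\varphi$ is Borel and $(\beta,\mathcal B_{\mathcal Z})$-locally stable, and $\mathbf Z\sim\mathbb D_{\mathcal G}$, then for all $\tau\in\mathbb R$,*

$$
\mathbb E\big[e^{\tau(\varphi(\mathbf Z)-\mathbb E[\varphi(\mathbf Z)])}\big]\le\exp\big(\tau^2n\beta^2\|\boldsymbol\Gamma\|_\infty^2/8\big).
$$

**Proof** Let $M_i\triangleq\mathbb E[\varphi(\mathbf Z)\mid\mathbf Z_{\pi_i(1:i)}]$. By Definition 3, this is a martingale from $M_0\triangleq\mathbb E[\varphi(\mathbf Z)]$ to $M_n=\varphi(\mathbf Z)$.

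Fix $i$, renumber the coordinates so that $\pi_i$ is the identity, and condition on $\mathbf Z_{1:i-1}=\mathbf z$. The function $\varphi(\mathbf z,\cdot)$ satisfies Equation 2 on $S\triangleq\{\mathbf u:(\mathbf z,\mathbf u)\in\mathcal G\}$. Outside a null set of prefixes $(\mathbf z,z)$, the law of $\mathbf Z_{i:n}$ given $\mathbf Z_{1:i}=(\mathbf z,z)$ is carried by $S$. In particular, such a prefix extends to a good input. Lemma 1, applied to two of these laws, gives

$$
|M_i(\mathbf z,z)-M_i(\mathbf z,z')|\le\beta\Big(1+\sum_{j>i}\gamma_{ij}\Big)\le\beta\|\boldsymbol\Gamma\|_\infty .
$$

So, given the first $i-1$ revealed variables, $M_i-M_{i-1}$ has mean zero and lies almost surely in an interval of length $\beta\|\boldsymbol\Gamma\|_\infty$. By Hoeffding's lemma (Appendix A.1),

$$
\mathbb E\big[e^{\tau M_i}\big]\le e^{\tau^2\beta^2\|\boldsymbol\Gamma\|_\infty^2/8}\;\mathbb E\big[e^{\tau M_{i-1}}\big].
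$$

Chaining these $n$ inequalities proves the claim. ∎

## 5. PAC-Bayes Bounds

We begin with an outline. By Proposition 1, the deviation of each hypothesis is sub-Gaussian, at a scale proportional to its stability constant. Dividing by that scale gives all hypotheses the same sub-Gaussian bound. The square of the normalized deviation then has a bounded exponential moment, to which we apply Markov's inequality. The resulting event does not involve $\beta$, $\eta$ or $\mathbb Q$, so it serves for all of them.

**Theorem 1.** *Let $m,n\ge1$ and $\delta\in(0,1)$. Let $\mathbb D$, $\mathcal B_{\mathcal Z}$, $\boldsymbol\pi$ and a prior $\mathbb P$ be given, and suppose that $L\circ\mathcal H$ is $\alpha$-uniformly range-bounded. With probability at least $(1-\nu)^m(1-\delta)\ge1-\delta-m\nu$ over $\hat{\mathbf Z}\sim\mathbb D^m$:*

1. *no training example lies in $\mathcal B_{\mathcal Z}$;*
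2. *for all $\beta\ge0$, all $\eta\in[0,1]$ and all $(\beta/n,\mathcal B_{\mathcal Z},\eta)$-locally stable posteriors $\mathbb Q$,*

$$
\mathbb E_{h\sim\mathbb Q}\big|\overline L(h)-\hat L(h,\hat{\mathbf Z})\big|\le\alpha(\eta+\nu)+\frac{2}{\sqrt3}\,\beta\|\boldsymbol\Gamma\|_\infty\sqrt{\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\frac2\delta}{2mn}}. \tag{4}
$$

Dropping the absolute value and enlarging the right-hand side recovers both of the original theorems.

**Corollary 1** (London et al., 2016, Theorems 1 and 2). *Under the same assumptions, with probability at least $1-\delta-m\nu$, all training examples are good and every $(\beta,\eta,\mathbb Q)$ as above satisfies*

$$
\overline L(\mathbb Q)\le\hat L(\mathbb Q,\hat{\mathbf Z})+\alpha(\eta+\nu)+2\beta\|\boldsymbol\Gamma\|_\infty\sqrt{\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\frac2\delta}{2mn}}, \tag{5}
$$

*and, if $\beta\ge1$,*

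$$
\overline L(\mathbb Q)\le\hat L(\mathbb Q,\hat{\mathbf Z})+\alpha(\eta+\nu)+4\beta\|\boldsymbol\Gamma\|_\infty\sqrt{\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\frac4\delta+\ln\beta}{2mn}}. \tag{6}
$$

London et al. obtained Equation 5 for a single $\beta$ chosen in advance, and Equation 6 for all $\beta\ge1$ simultaneously.

**Proof (Theorem 1)** With probability $(1-\nu)^m$, all training examples are good. We condition on this event throughout, so the examples are independent with law $\mathbb D_{\mathcal G}$.

*Normalizing.* Let $b(h)\in[0,n\alpha]$ be the least $b\geq 0$ for which $L(h,\cdot)$ is $(b/n,\mathcal B_{\mathcal Z})$-locally stable, and put

$$
W_h\triangleq\frac{\sqrt{mn}}{b(h)\|\boldsymbol\Gamma\|_\infty}\Big(\mathbb E_{\mathbb D_{\mathcal G}}[L(h,\mathbf Z)]-\hat L(h,\hat{\mathbf Z})\Big).
$$

The difference in parentheses has absolute value at most $b(h)$. If $b(h)=0$ it vanishes, and we set $W_h\triangleq0$. In all cases $|W_h|\le\sqrt{mn}$.

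The variable $W_h$ is a sum of $m$ independent centered terms. Each is a locally stable function of one example, with parameter $1/(\sqrt{mn}\,\|\boldsymbol\Gamma\|_\infty)$. Proposition 1 bounds the moment-generating function of each term by $e^{\tau^2/(8m)}$, so

$$
\mathbb E\big[e^{\tau W_h}\big]\le e^{\tau^2/8}\qquad\text{for all }h\in\mathcal H,\ \tau\in\mathbb R. \tag{7}
$$

*Squaring.* Let $\xi$ be an independent standard Gaussian. Recall that $\mathbb E[e^{t\xi}]=e^{t^2/2}$, and that $\mathbb E[e^{a\xi^2}]=(1-2a)^{-1/2}$ for $a<1/2$. By Fubini's theorem and Equation 7,

$$
\mathbb E\big[e^{3W_h^2/2}\big]=\mathbb E\big[e^{\sqrt3\,\xi W_h}\big]\le\mathbb E\big[e^{3\xi^2/8}\big]=2. \tag{8}
$$

Average over $h\sim\mathbb P$ and apply Markov's inequality. With conditional probability at least $1-\delta$,

$$
\mathbb E_{h\sim\mathbb P}\big[e^{3W_h^2/2}\big]\le2/\delta. \tag{9}
$$

Fix any good training set that satisfies Equation 9. The rest of the proof is deterministic.

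*Changing measure.* Let $\mathbb Q$ have finite divergence from $\mathbb P$, and let $q\triangleq d\mathbb Q/d\mathbb P$. Jensen's inequality gives the bound of Donsker and Varadhan (1975),

$$
\tfrac32\,\mathbb E_{\mathbb Q}[W_h^2]-D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\bigg[\ln\frac{e^{3W_h^2/2}}{q(h)}\bigg]\le\ln\mathbb E_{\mathbb P}\big[e^{3W_h^2/2}\big]\le\ln\frac2\delta .
$$

Therefore

$$
\mathbb E_{\mathbb Q}|W_h|\le\sqrt{\tfrac23\Big(D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\tfrac2\delta\Big)}. \tag{10}
$$

*Accounting for the bad sets.* Since $\|\mathbb D-\mathbb D_{\mathcal G}\|_{\mathrm{TV}}=\nu$, Equation 1 applied to $L(h,\cdot)-\inf L(h,\cdot)$ gives $|\overline L(h)-\mathbb E_{\mathbb D_{\mathcal G}}[L(h,\mathbf Z)]|\le\alpha\nu$. Hence, for every $h$ and every $\beta\ge0$,

$$
\big|\overline L(h)-\hat L(h,\hat{\mathbf Z})\big|\le\alpha\,\mathbb 1\{b(h)>\beta\}+\alpha\nu+\frac{\beta\|\boldsymbol\Gamma\|_\infty}{\sqrt{mn}}\,|W_h|. \tag{11}
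$$

Indeed, the left-hand side never exceeds $\alpha$, which settles the case $b(h)>\beta$. The case $b(h)\le\beta$ is the triangle inequality.

Local stability of $\mathbb Q$ says precisely that $\mathbb Q\{b(h)>\beta\}\le\eta$. Averaging Equation 11 over $h\sim\mathbb Q$ and using Equation 10 gives Equation 4. ∎

## 6. Discussion

The dependence between variables is handled entirely by Equation 3, and the infimum in that formula matters. The more obvious way to telescope is to overwrite the coordinates, one at a time, with fixed reference values. This evaluates $\varphi$ at hybrid inputs, which may be bad. Even without bad inputs, it only confines the increments to $[-\beta,\beta]$. That loses a factor of 2, which is too much to recover Equation 5 by our argument. Equation 3 evaluates $\varphi$ only at good inputs, and its increments all have one sign.

London et al. (2016, Section 7) suggested working with the squared generalization error, and identified its moment-generating function as the obstacle. Equation 8 supplies such an estimate. If there are no bad inputs and $b(h)\le\beta$ for some $\beta>0$, it implies

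$$
\mathbb E\exp\left(\frac{3mn\big(\overline L(h)-\hat L(h,\hat{\mathbf Z})\big)^2}{2\beta^2\|\boldsymbol\Gamma\|_\infty^2}\right)\le2 .
$$

They also hoped for bounds that improve when the empirical risk is small. Our argument does not provide those.

Their applications to max-margin and soft-max learning use the PAC-Bayes theorems only through their statements. Theorem 1 can therefore be substituted in each, which reduces the complexity term by a factor of $\sqrt3$ in their Example 1 and by at least $2\sqrt3$ in their Examples 2–4.

## Appendix A. Routine Facts

This appendix supplies the standard details deferred from the main text.

### A.1 Hoeffding's Lemma

**Lemma 2** (Hoeffding, 1963). *If $V$ has mean zero and lies almost surely in an interval of length $c$, then $\mathbb E[e^{\tau V}]\le e^{\tau^2c^2/8}$ for all $\tau\in\mathbb R$.*

**Proof** Let $\psi(\tau)\triangleq\ln\mathbb E[e^{\tau V}]$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\tau)$ is the variance of $V$ under the law reweighted in proportion to $e^{\tau V}$. It is at most $c^2/4$, because $V$ stays within $c/2$ of the midpoint of the interval. Taylor's theorem gives $\psi(\tau)\le\tau^2c^2/8$. ∎

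### A.2 Measurability

*The infima in Equation 3.* Nothing needs checking when $\mathcal Z$ is countable. In general, Lusin's theorem applied to $\mu+\mu'$ gives nonempty compact sets $K_1,K_2,\ldots\subseteq S$ such that $\varphi$ is continuous on each, and their union has full measure. Replace $S$ by this union, which changes neither side of Lemma 1. The Hamming distance is jointly lower semicontinuous, so the infimum over $\mathbf u$ in the compact set $K_r$ is lower semicontinuous in $\mathbf z$. Then $\varphi_j$ is a countable infimum of such functions, and so it is Borel.

*The function $b$.* The sets $\{b>\beta\}$ are the sets of unstable hypotheses in Definition 1, so $b$ is measurable. One can also recover each original theorem assuming measurability of only the sets it mentions. The proof works with any finite measurable upper bound on $b$ that does not depend on the data and exceeds $\beta$ with $\mathbb Q$-probability at most $\eta$. For a single $\beta$, use the function equal to $\beta$ on $\{b\le\beta\}$ and to $n\alpha$ elsewhere. For all $\beta\ge1$, use $\max\{b,1\}$.
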